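# Off-policy estimation under misspecification: the exact price of doing without online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Ma proved an oracle inequality for the augmented inverse propensity weighting (AIPW) estimator whose outcome model is trained online. Its rescaled mean-squared error is at most the oracle variance plus a weighted approximation error, up to a vanishing term. We determine how far this inequality can be improved, both in its leading constant and in its reliance on time order. For a deterministic target with logged propensities at least $1/B$, the best constant over all estimators is $1-1/B$. Over all estimators that ignore the order of the records, it is exactly $B/4$ when $B\ge2$. If each record only carries the index of one of $T$ equal periods, it lies between $D/4$ and $D$, where $D=1+(B-1)/T$, and equals $D/4$ once $D\ge45$. For stochastic targets, ignoring the order can multiply the mean-squared error by an arbitrarily large factor, even when no importance weight exceeds two. The lower bounds come from a truthful adaptive logger whose shuffled log imitates that of a logger that misreports its propensities.

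## 1 Introduction

Logs of contextual bandit algorithms are routinely reused to evaluate new policies. When propensities are logged, inverse propensity weighting (IPW) is unbiased, and an outcome model serves to reduce its variance. Lee and Ma [9] fit this model by weighted online regression over a class $\mathcal F$. Their Theorem 3.2 bounds the mean-squared error (MSE) by

$$
n\cdot\mathsf{MSE}\le v_*^2+\inf_{f\in\mathcal F}\|f-\mu^*\|_{(n)}^2+\frac1n\mathbb E[\mathsf{Regret}]. \tag{1.1}
$$

Here $v_*^2$ is the variance of AIPW with the true reward function $\mu^*$, and the norm is weighted by the logging policies. The bound holds for every adaptive logger and does not require $\mu^*\in\mathcal F$. Their lower bound concerns only $v_*^2$, which leaves two questions.

- **The leading constant.** What is the smallest possible coefficient of the approximation error in (1.1)?
- **The need for online learning.** Lee and Ma turn to online learning because the usual argument for cross-fitting needs independent data. Could some other batch procedure, which treats the log as an unordered table, satisfy (1.1)?

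A positive answer to the second question looks plausible. IPW needs no order, and the part of the likelihood that involves $\mu^*$ is symmetric in the records. We show that the answer is negative and compute the loss.

### 1.1 Main contributions

- We construct environments in which **no estimator that ignores the order improves on IPW**, although online AIPW improves on it by an arbitrarily large factor (Theorem 4.1 and Corollary 4.2). Outcomes are bounded, the class is linear, propensities are logged exactly, and the logger adapts only once.
- We determine the optimal leading constant for a deterministic target with overlap constant $B$ (Theorem 3.1 and Corollary 4.1). For $B\le2$ it is $1-1/B$, with or without the order. For $B\ge2$, with $D=1+(B-1)/T$, it is as follows.

| Time information in the log | Optimal constant |
|---|---|
| complete order | $1-1/B$ |
| $T$ periods, any $T$ | between $D/4$ and $D$ |
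| $T$ periods, $D\ge45$ | $D/4$ |
| none | $B/4$ |

- We show that the loss requires both misspecification and adaptivity. If either is absent, an estimator that ignores the order matches (1.1) to first order (Section 3.3).

### 1.2 Related works

**Off-policy estimation with independent data.** Mou, Wainwright and Bartlett [13] identified the weighted norm in (1.1), analyzed cross-fitted estimators, and proved finite-sample lower bounds. Fitting a misspecified model by minimizing the variance of the final estimator goes back to [16, 2]. Robins and Ritov [15] used an unlearnable regression function to show that propensities can be indispensable although they factor out of the likelihood. Related examples, including one with stopping times, appear in [14]. Our constant $1-1/B$ follows readily from these ideas. The new results concern logs with incomplete order.

**Off-policy estimation with adaptive data.** The standard remedy for dependence is to train on earlier records only [1, 9, 17]. Cross-fitting has been justified for suitably designed batch experiments [11, 12], and inference under misspecification is studied in [5, 10]. Li and Simchi-Levi [12] give a lower bound for locally unbiased estimators in terms of the average propensity. Neither their bound nor that of [9] distinguishes ordered from shuffled logs. We know of no earlier lower bound that does so when the propensities are logged.

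**Tools.** We use rejection sampling to extract independent data from an adaptive stream, as in [3, 6]. We also use Ingster's second-moment method [8] and the van Trees inequality [4].

## 2 Problem formulation

We work in the model of [9] with actions $\{0,1\}$. An *environment* consists of a context law $\Xi$, an outcome kernel and a sequence of logging policies. In round $i\in[n]$:

1. A context $X_i\sim\Xi$ is drawn independently of the history $\mathbf O_{i-1}$.
2. The logger plays $A_i=1$ with probability $1/W_i$, where $W_i=w_i(X_i)$ and the function $w_i$ is determined by $\mathbf O_{i-1}$.
3. An outcome $Y_i\in[-1,1]$ is drawn from the kernel at $(X_i,A_i)$.

The statistician sees the *records* $(X_i,A_i,Y_i,W_i)$. Thus the realized propensities are known, while the algorithm that produced them is not.

Except in Corollary 4.2, the target policy always plays action 1. Let $\mu(x)$ and $\sigma^2(x)$ be the conditional mean and variance of the outcome under this action. The estimand is $\tau=\int\mu\,d\Xi$. Strict overlap means that $1\le w_i\le B$ for a known $B>1$. The quantities in (1.1) become

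$$
\|\varphi\|_{(n)}^2=\frac1n\sum_{i=1}^n\mathbb E[W_i\varphi^2(X_i)],\qquad
v_*^2=\mathsf{Var}_\Xi(\mu)+\|\sigma\|_{(n)}^2,\qquad
\mathsf{App}(\mathcal F)=\inf_{f\in\mathcal F}\|f-\mu\|_{(n)}^2 .
$$

**Definition 2.1.** Let $T$ divide $n$, and split the rounds into $T$ consecutive periods of equal length. A *$T$-stamp estimator* is a possibly randomized function of the $T$ multisets of records, indexed by period. A $1$-stamp estimator is *order-blind*. We write $T=\infty$ for unrestricted estimators.

Order-blind estimators include full-sample AIPW, leave-one-out estimators, cross-fitting with random folds and balancing weights. They may use any regression method that is not told the positions of the records.

**Definition 2.2.** The *optimal leading constant* $C_T(B)$ is the infimum of all $C\ge0$ with the following property. For every class $\mathcal F$ of bounded measurable functions that is totally bounded in the supremum norm, there are $T$-stamp estimators $\hat\tau_n$ such that

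$$
\limsup_{n\to\infty}\ \sup\Big\{n\,\mathbb E(\hat\tau_n-\tau)^2-v_*^2-C\cdot\mathsf{App}(\mathcal F)\Big\}\le0. \tag{2.1}
$$

The supremum is over all environments with overlap constant $B$.

The tabular and linear classes of [9] are covered by this definition.

## 3 A class of AIPW estimators with limited time information

For a prediction function $h$, the AIPW score of record $i$ is

$$
S_i(h)=h(X_i)+A_iW_i\{Y_i-h(X_i)\}.
$$

Given the past, it has mean $\tau$ and variance

$$
\mathsf{Var}_\Xi(\mu)+\int w_i\sigma^2\,d\Xi+\int(w_i-1)(h-\mu)^2\,d\Xi, \tag{3.1}
$$

by the law of total variance (compare [9, Lemma B.1]).

### 3.1 What can be learned without the order?

Total boundedness reduces the problem to predicting one number in each cell of a finite partition of the contexts. By (3.1), the best number is the mean of $\mu$ over the cell, weighted by $\sum_i(w_i-1)$. This weight depends on the logger, which may have reacted to the very records being scored.

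The *unweighted* cell mean does not depend on the logger, and rejection sampling estimates it safely. Our estimator starts from the unweighted mean and moves towards the weighted mean using earlier periods only.

### 3.2 The estimator

Throughout, let $D=1+(B-1)/T$.

> **Algorithm 1.** AIPW with $T$ time stamps.
>
> **Require:** the records, their periods, $B$, and a finite partition of the contexts.
>
> 1. Draw a uniformly random set $I$ of $m=\lceil\sqrt n\rceil$ records. Independently retain each $i\in I$ with probability $A_iW_i/B$.
> 2. In each cell, let $\hat\xi$ be the fraction of retained records that lie in the cell, and let $\hat\ell_1$ be their mean outcome. For $t\in[T]$, set
> $$\hat k_t=1+\frac1{n\hat\xi}\sum A_iW_i(W_i-1),\qquad \hat\ell_t=\frac1{\hat k_t}\Big\{\hat\ell_1+\frac1{n\hat\xi}\sum A_iW_i(W_i-1)Y_i\Big\}.$$
> The sums run over the records of the cell from periods before $t$.
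> 3. In period $t$, predict $(\hat\ell_1+\hat\ell_t)/2$ if $D\ge45$ and $\hat k_t\le19/4$, and predict $\hat\ell_t$ otherwise. Predict $0$ in cells with no retained record.
> 4. **Return** the average of the AIPW scores over $i\notin I$.

The algorithm treats the records within a period symmetrically, so it is a $T$-stamp estimator.

### 3.3 Theoretical guarantees

**Theorem 3.1** (Upper bounds on the leading constant).

(i) $C_\infty(B)\le1-1/B$.

(ii) $C_1(B)\le1-1/B$ for $B\le2$, and $C_1(B)\le B/4$ for $B\ge2$.

(iii) $C_T(B)\le D$ for every finite $T$, and $C_T(B)\le D/4$ if $D\ge45$.

Part (i) uses the reduction of [9] with the regression weights of [16, 2]. The other parts use Algorithm 1. The proof is in Appendix B.1.

When $\mu\in\mathcal F$, part (ii) attains $v_*^2$ without any order. The order is also unnecessary when the logger does not adapt.

**Proposition 3.1.** If the supremum in (2.1) is restricted to loggers that do not depend on the history, then an order-blind estimator satisfies (2.1) with $C=1-1/B$.

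## 4 Lower bounds: the value of the time order

Take the context space $[d]\times[0,1)$ and call the sets $\{c\}\times[0,1)$ *cells*. Let $\mathcal F_d$ be the class of $[-1,1]$-valued functions that are constant on each cell.

### 4.1 Environments in which IPW cannot be improved

Fix $1\le b<B$, an integer $T\ge1$ and $\lambda\in(0,1]$. Let $(L,M)$ be a random pair taking finitely many values, with $L\in\{b,B\}$, $|M|\le1$ and $\mathbb EM=0$. Put

$$
V=b+\lambda(\mathbb EL-b),\qquad L_T=b+\frac{L-b}{T}.
$$

Let $p_1$ and $p_2$ be the probabilities that a $\mathsf{Bin}(T,\lambda)$ variable equals one and is at least two, respectively.

**Theorem 4.1.** For every $\varepsilon>0$ there are $d$ and $n_0$ with the following property. For every $n\ge n_0$ divisible by $T$, there is a prior on environments, all with $W_i\in\{b,B\}$ and zero outcomes under action 0, whose expectation $\overline{\mathbb E}$ satisfies

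$$
\overline{\mathbb E}\,[n\cdot\mathsf{MSE}(\hat\tau)]\ge V-\varepsilon\quad\text{for every $T$-stamp estimator }\hat\tau, \tag{4.1}
$$

$$
\overline{\mathbb E}\,v_*^2\le V-p_1\mathbb E[(L_T-1)M^2]+\varepsilon, \tag{4.2}
$$

$$
\overline{\mathbb E}\,\mathsf{App}(\mathcal F_d)\le p_1\min_{f\in\mathbb R}\mathbb E[L_T(f-M)^2]+Bp_2+\varepsilon. \tag{4.3}
$$

Each logger makes at most one data-dependent update per period. The IPW estimator has $\overline{\mathbb E}[n\cdot\mathsf{MSE}]\le V+\varepsilon$.

The proof is in Appendices C.1 and C.2. Its idea is that a control variate is valid only because the logged propensities are correct. A logger that slightly misreported them, in a direction aligned with the best control variate of each cell, could cancel the benefit.

Our logger reports truthfully. It runs a short pilot, observes the chance imbalances, and then aligns its policy with them in a few hidden cells. The ordered log reveals that the imbalance came before the policy. The shuffled log does not, and it is nearly indistinguishable from the log of the misreporting logger.

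### 4.2 Consequences

**Corollary 4.1** (Optimal leading constants). We have $C_\infty(B)=1-1/B$. If $B\le2$, then $C_T(B)=1-1/B$ for every $T$. If $B\ge2$ and $T$ is finite, then

$$
\max\{1-1/B,\ D/4\}\le C_T(B)\le D,
$$

and $C_T(B)=D/4$ whenever $T=1$ or $D\ge45$.

Thus the constant one in (1.1) requires at least $(B-1)/3$ periods, while $(B-1)/\varepsilon$ or more periods suffice for the constant $1+\varepsilon$.

For stochastic targets, the overlap assumption of [9] places no limit on the loss.

**Corollary 4.2** (Unbounded separation). Let $K\ge1$, and let the target policy play action 1 with probability $1/(5K)$. There is a finite-dimensional linear class with the following property. For all large $n$ and every order-blind estimator $\hat\tau$, some environment with importance weights at most $2$ satisfies

$$
\mathsf{MSE}(\hat\tau)> K\cdot\mathsf{MSE}(\hat\tau^{\mathrm{LM}}).
$$

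Here $\hat\tau^{\mathrm{LM}}$ is AIPW with online gradient descent [9, Algorithms 1 and 4]. The same conclusion holds for the average treatment effect with overlap constant $10K$.

Both corollaries are proved in Appendix C.3.

Three remarks delimit these results. First, it matters that the logging algorithm is unknown. If it were known, the multiset of triples $(X_i,A_i,Y_i)$ would be sufficient, and Rao–Blackwellization would remove the order. Our loggers depend on the instance and use features of $\mu$ that the analyst's class misses. Second, the dimension and sample size needed in Corollary 4.2 are polynomial in $K$, with large exponents that we have not optimized. Third, when $B>2$, $T\ge2$ and $D<45$, we determine $C_T(B)$ only within a factor of four.

## References

[1] A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus and M. van der Laan. Post-contextual-bandit inference. *NeurIPS*, 2021.

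[2] W. Cao, A. Tsiatis and M. Davidian. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, 2009.

[3] M. Dudík, D. Erhan, J. Langford and L. Li. Doubly robust policy evaluation and optimization. *Statistical Science*, 2014.

[4] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[5] Y. Guo and Z. Xu. Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

[6] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[7] E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2016.

[8] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[9] J. Lee and C. Ma. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.

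[10] J. Leiner, R. Dunn and A. Ramdas. Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218.

[11] H. Li and A. Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297.

[12] J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

[13] W. Mou, M. Wainwright and P. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

[14] Y. Ritov, P. Bickel, A. Gamst and B. Kleijn. The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statistical Science*, 2014.

[15] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[16] D. Rubin and M. van der Laan. Empirical efficiency maximization. *International Journal of Biostatistics*, 2008.

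[17] G. Saco. Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.

## A Two elementary lemmas and their proofs

The first lemma is a deterministic prediction bound for a single cell. Its first case is a variant of the Kantorovich inequality.

**Lemma A.1.** Let all integrals be with respect to a probability measure. Let $\mu$ be bounded, and let $u_1,\dots,u_T$ take values in $[0,D-1]$, where $D>1$. Define

$$
U_t=\sum_{r<t}u_r,\qquad k_t=\int(1+U_t),\qquad \ell_t=\frac1{k_t}\int(1+U_t)\mu .
$$

The inequality

$$
\sum_{t=1}^T\int u_t(h_t-\mu)^2\le C\int(1+U_{T+1})(f-\mu)^2\qquad\text{for all }f\in\mathbb R \tag{A.1}
$$

holds in each of the following cases.

(a) $T=1$, $h_1=\ell_1$ and $C=D/4$. If $D\le2$, one may take $C=1-1/D$.

(b) $h_t=\ell_t$ for all $t$, and $C=D$.

(c) $D\ge45$ and $C=D/4$, with $h_t=(\ell_1+\ell_t)/2$ for $t\le t_0$ and $h_t=\ell_t$ for $t>t_0$. Here $t_0\in[T]$ is any index such that $k_{t_0}\le5$ and either $t_0=T$ or $k_{t_0+1}\ge9/2$.

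*Proof.* By translation, assume that $\ell_1=\int\mu=0$.

(a) For real $a,e$ and $w\in[1,D]$,

$$
\tfrac D4we^2-(w-1)a^2+Da(a-e)\ge0.
$$

Indeed, the left side is affine in $w$, equals $D(a-e/2)^2$ at $w=1$, and equals $(a-De/2)^2$ at $w=D$. Substitute $a=h-\mu$, $e=f-\mu$ and $w=1+u_t$, and integrate:

$$
\frac D4\int(1+u_t)(f-\mu)^2-\int u_t(h-\mu)^2\ge Dh(f-h). \tag{A.2}
$$

Taking $h=0$ proves the first claim. For $D\le2$, use instead

$$
(1-1/D)we^2-(w-1)a^2+2(D-1)a(a-e)\ge0.
$$

This expression equals $(D-1)(a-e)^2$ at $w=D$ and is at least $2(D-1)(a-e/2)^2$ at $w=1$.

(b) Define

$$
\Phi_t(f)=C\int(1+U_t)(f-\mu)^2-\sum_{r<t}\int u_r(h_r-\mu)^2.
$$

Then (A.1) says that $\Phi_{T+1}\ge0$. We claim that

$$
\Phi_t\ge0,\quad h_t=\ell_t,\quad (C-1)k_t\ge D-1\quad\Longrightarrow\quad\Phi_{t+1}\ge0. \tag{A.3}
$$

The quadratic $\Phi_t$ is minimized at $\ell_t$, so $\Phi_t(f)\ge Ck_t(f-\ell_t)^2$. Young's inequality gives $(\ell_t-\mu)^2\le C(f-\mu)^2+\frac C{C-1}(f-\ell_t)^2$. Hence

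$$
\Phi_{t+1}(f)\ge C\Big(k_t-\frac{D-1}{C-1}\Big)(f-\ell_t)^2\ge0.
$$

Since $\Phi_1\ge0$ and $k_t\ge1$, part (b) follows by induction.

(c) Write $t=t_0$, $k=k_t$, $\ell=\ell_t$ and $Q=\int U_t\mu^2$. For $r\le t$, the Cauchy–Schwarz inequality gives $k_r^2\ell_r^2\le(k_r-1)Q$. It follows that $h_r^2=\ell_r^2/4\le Q/16$ and $Q-k\ell^2\ge Q/k$. By Minkowski's inequality and $k\le5$,

$$
\sum_{r<t}\int u_r(h_r-\mu)^2\le\Big(\sqrt{(k-1)Q/16}+\sqrt Q\Big)^2\le\frac94Q.
$$

Apply (A.2) to period $t$ with $h=\ell/2$ and $D=4C$:

$$
\begin{aligned}
\Phi_{t+1}(f)&\ge C\Big\{\int U_t(f-\mu)^2+2\ell f-\ell^2\Big\}-\frac94Q\\
&=C\big\{(k-1)(f-\ell)^2+Q-k\ell^2\big\}-\frac94Q\ \ge\ \Big(\frac C5-\frac94\Big)Q\ \ge\ 0 .
\end{aligned}
$$

For $r>t_0$ we have $(C-1)k_r\ge\frac92(C-1)\ge4C-1=D-1$, because $C\ge7$. So (A.3) covers the remaining periods. ∎

The second lemma says that small, independent, centered perturbations of many cells cannot be detected.

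**Lemma A.2.** Let $P_1,\dots,P_k$, with $k\le n$, be laws on a finite set that give mass $1/d$ to each of $d$ disjoint cells. Let $\zeta=(\zeta_1,\dots,\zeta_d)$ have independent coordinates, and let $P_i^\zeta=(1+\Delta_i^\zeta)P_i$ be probability laws. Suppose that on cell $c$ the function $\Delta_i^\zeta$ depends on $\zeta$ only through $\zeta_c$. Suppose also that $\mathbb E\Delta_i^\zeta=0$ pointwise and $|\Delta_i^\zeta|\le\kappa/\sqrt n$. Then

$$
\mathsf{TV}\Big(\mathbb E\bigotimes_iP_i^\zeta,\ \bigotimes_iP_i\Big)\le\delta_d:=\tfrac12\big(e^{\kappa^4/(2d)}-1\big)^{1/2}.
$$

*Proof.* Let $\zeta'$ be an independent copy of $\zeta$, and set $Z_c=\sum_i\int_{\text{cell }c}\Delta_i^\zeta\Delta_i^{\zeta'}dP_i$. These variables are independent and centered, with $|Z_c|\le\kappa^2/d$. The $\chi^2$-divergence between the two laws satisfies

$$
1+\chi^2=\mathbb E\prod_i\Big(1+\int\Delta_i^\zeta\Delta_i^{\zeta'}dP_i\Big)\le\mathbb E\,e^{\sum_cZ_c}\le e^{\kappa^4/(2d)}.
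$$

The first inequality uses that each factor equals $\int(1+\Delta_i^\zeta)(1+\Delta_i^{\zeta'})dP_i\ge0$. The second is Hoeffding's lemma. Finally, $\mathsf{TV}\le\frac12\sqrt{\chi^2}$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Reduction to a finite partition.** Clipping the members of $\mathcal F$ to $[-1,1]$ does not increase $\mathsf{App}$. Take a finite $\varepsilon$-net of the clipped class, and partition the contexts by the values of its members at resolution $\varepsilon$. Let $\mathcal S$ be the class of $[-1,1]$-valued functions that are constant on the resulting cells. Each clipped function is uniformly within $2\varepsilon$ of a member of $\mathcal S$, so

$$
\mathsf{App}(\mathcal S)\le\mathsf{App}(\mathcal F)+8B\varepsilon.
$$

It suffices to prove (2.1) for each fixed $\mathcal S$ and then let $\varepsilon\to0$ slowly enough with $n$.

**Part (i).** Run projected online gradient descent on $\mathcal S$ with the losses

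$$
l_i(h)=A_iW_i(W_i-1)\{Y_i-h(X_i)\}^2. \tag{B.1}
$$

For convex $G$-Lipschitz losses on a closed convex set of diameter $R$, its regret is at most $\frac32GR\sqrt n$ [7, Theorem 3.1]. Here $G$ and $R$ depend only on $B$ and the number of cells.

The conditional mean of $l_i(h)$ is $\int(w_i-1)\{\sigma^2+(h-\mu)^2\}d\Xi$. Hence the iterates $h_i$ satisfy, for every $f\in\mathcal S$,

$$
\sum_i\mathbb E\int(w_i-1)(h_i-\mu)^2d\Xi\le\sum_i\mathbb E\int(w_i-1)(f-\mu)^2d\Xi+O(\sqrt n).
$$

The variables $S_i(h_i)-\tau$ are martingale differences. The claim for the average score follows from (3.1) and $w_i-1\le(1-1/B)w_i$.

**Parts (ii) and (iii).** For $i\in I$, let $R_i=(X_i,Y_i)$ if record $i$ is retained, and let $R_i$ be blank otherwise. Condition on $I$, the earlier records and the earlier retention coins. Given $X_i$, the probability of retention is $W_i^{-1}\cdot W_i/B=1/B$. So $R_i$ has a fixed conditional law: with probability $1/B$ it is a context from $\Xi$ together with its outcome under action 1.

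Consequently, given $I$, the $R_i$ are i.i.d., and $(R_j)_{j>i}$ is independent of all records and coins up to round $i$. For $i\notin I$, the law of record $i$ given $(I,(R_j)_{j\in I},\mathbf O_{i-1})$ is therefore its law given $\mathbf O_{i-1}$.

The prediction $\hat h_i$ of Algorithm 1 is a function of these conditioning variables. Thus the centered scores are martingale differences with conditional variances (3.1). Adding the nonnegative terms with $i\in I$ gives

$$
n\cdot\mathsf{MSE}\le\frac{n^2}{(n-m)^2}\Big\{v_*^2+\frac1n\sum_{i=1}^n\mathbb E\int(w_i-1)(\hat h_i-\mu)^2d\Xi\Big\}. \tag{B.2}
$$

All predictions lie in $[-1,1]$. Fix $\delta\in(0,1/4)$. A cell of mass less than $\delta$ contributes at most $4B\delta$ to the second term in braces.

In a cell of mass $\xi\ge\delta$, apply Lemma A.1 pathwise, with the conditional context law and

$$
u_t=\frac1n\sum_{i\text{ in period }t}(w_i-1)\in[0,D-1],\qquad 1+U_{T+1}=\frac1n\sum_{i=1}^nw_i .
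$$

The i.i.d. retained sample estimates $\xi$ and $\ell_1$ consistently. The summands in step 2 of the algorithm, including the cell indicator, are bounded by $B^2$. Their means given $\mathbf O_{i-1}$ are $\int_{\text{cell}}(w_i-1)d\Xi$ and $\int_{\text{cell}}(w_i-1)\mu\,d\Xi$. By Chebyshev's inequality for martingales,

$$
\max_t|\hat k_t-k_t|\le\delta\quad\text{and}\quad\max_t|\hat\ell_t-\ell_t|\le\delta
$$

with probability $1-o(1)$, uniformly over environments.

On this event, the last index $t_0$ with $\hat k_{t_0}\le19/4$ meets the requirements on $t_0$ in Lemma A.1(c). The predictions are within $\delta$ of those in the relevant case of the lemma. Multiply (A.1) by $\xi$, sum over the cells and take expectations. The second term in braces in (B.2) is then at most

$$
C\|f-\mu\|_{(n)}^2+O(\delta)+o(1)
$$

for every $f\in\mathcal S$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎

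### B.2 Proof of Proposition 3.1

Reduce to $\mathcal S$ as above and draw $I$ as in Algorithm 1. Let $\hat h$ minimize $m^{-1}\sum_{i\in I}l_i$ over $\mathcal S$, with $l_i$ from (B.1), and average $S_i(\hat h)$ over $i\notin I$.

The records are independent, so (B.2) holds. The training criterion is a quadratic in finitely many bounded variables. Each of its coefficients is within $O(m^{-1/2})$ in $L^2$ of the corresponding coefficient of $n^{-1}\sum_{i\le n}\mathbb El_i$. Hence the second term in braces in (B.2) is at most $(1-1/B)\mathsf{App}(\mathcal S)+O(m^{-1/2})$. ∎

## C Proofs for Section 4

We use the van Trees inequality [4] in the following form. Give $\tau$ the density proportional to $\cos^2(\pi\sqrt n\,\tau/(2H))$ on $|\tau|\le H/\sqrt n$. Suppose that the data take finitely many values, with positive probabilities that are smooth in $\tau$, and have Fisher information at most $nJ$. Then every estimator satisfies

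$$
n\,\mathbb E(\hat\tau-\tau)^2\ge(J+\pi^2/H^2)^{-1}. \tag{C.1}
$$

### C.1 Construction of the prior

Outcomes will be $\pm1$ under action 1 and $0$ under action 0. Call $o=(W,A,Y)$ a *reduced record*, and let $\psi(o)=AWY$ be its IPW score.

**Modes.** A mode $\omega\in\{-1,0,1\}$ specifies a joint law of $W$ and the outcome under action 1.

- In mode $\pm1$, we have $W=L$, and the outcome has mean $\pm M$ given $(L,M)$.
- In mode $0$, we have $W=b$, and the outcome is a fair sign.

Playing action 1 with probability $1/W$ yields a law $q_\omega$ of the reduced record. Give the modes $-1,0,1$ the probabilities $\lambda/2,\ 1-\lambda,\ \lambda/2$, omitting mode $0$ if $\lambda=1$. Let $\Lambda$ be the reciprocal of the smallest of these probabilities, and let $\bar q=\mathbb Eq_\omega$.

In every mode the outcome under action 1 is a fair sign. In the mixture $\bar q$ it is also independent of $W$. We have

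$$
q_\omega(\psi)=0,\qquad \bar q(\psi^2)=\bar q(W)=V,\qquad|\psi|\le B,\qquad|q_\omega-\bar q|\le\Lambda\bar q. \tag{C.2}
$$

**Random parameters.** Fix $\eta\in(0,1)$ and $H\ge1$. Put $\kappa=2\Lambda BH/\eta^2$ and assume $n\ge4\kappa^2$. Draw independently:

- $\tau$ from the prior in (C.1), and set $s=\tau/V$;
- $\alpha_c\sim\mathsf{Bernoulli}(\eta)$ for $c\in[d]$, calling cell $c$ *active* if $\alpha_c=1$ and *passive* otherwise;
- a mode $\omega_{ct}$ for each cell $c$ and period $t$;
- pilot lengths $N_t\sim\mathsf{Bin}(n/T,\eta)$ for $t\in[T]$.

The modes of the active cells will be overwritten by the logger.

**The instance.** Contexts are uniform. In each cell, a fraction $\eta$ of the contexts are *signal* contexts, and the others are *ordinary*. Signal contexts carry labels $w\in\{b,B\}$, in the proportions of $W$ under $\bar q$, and have $\mu=sw/\eta\in[-1,1]$.

A cell is *plain* if it is passive and at most one of its $T$ modes is nonzero. Let $\theta_c$ be that mode, or $0$ if there is none. The ordinary contexts of a plain cell carry labels distributed as $(L,M)$, and have $\mu=\theta_cM$. In every other cell, half of the ordinary contexts have $\mu=1$ and half have $\mu=-1$.

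In all cases $\mu$ averages to zero over the ordinary contexts. So the value of the target policy is $\eta\cdot sV/\eta=\tau$.

**The logger.** A signal context always receives its label as $W$. The first $N_t$ rounds of period $t$ form its *pilot*. During the pilot, an ordinary context receives an independent draw of $W$ from its law under $\bar q$.

After the pilot, the ordinary contexts of cell $c$ are logged in mode $\omega_{ct}$. In a plain cell, this means $W=L$ if $\omega_{ct}\ne0$ and $W=b$ otherwise. In any other cell, the outcome under action 1 equals $\mu(x)$, and the logger draws $W$ from its conditional law given that outcome in mode $\omega_{ct}$.

A signal context produces the law $\bar q(1+s\psi/\eta)$. Hence, given its cell, a reduced record has law

$$
\bar q(1+s\psi)\ \text{ in the pilot},\qquad \bar q(1+s\psi)+(1-\eta)(q_{\omega_{ct}}-\bar q)\ \text{ after the pilot}. \tag{C.3}
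$$

It remains to choose the active modes. Let

$$
r_\omega=\bar q+(1-\eta)^2(q_\omega-\bar q).
$$

Define a *fictitious experiment* in which no mode is overwritten, records after the pilot follow (C.3), and pilot records in cell $c$ instead follow

$$
\bar q(1+s\psi)+\frac{\alpha_c}{\eta^2}\,s\psi\,(r_{\omega_{ct}}-\bar q). \tag{C.4}
$$

By (C.2), the added term has total mass zero. Since $|s\psi|\le BH/\sqrt n\le1/2$, its size relative to $\bar q(1+s\psi)$ is at most $\kappa/\sqrt n\le1/2$. Thus (C.4) is a probability law with the same support as $\bar q$.

**At the end of each pilot, the real logger draws that period's active modes from their posterior in the fictitious experiment**, given $\tau$, $\alpha$, and the cells and reduced records of that pilot.

All draws made by the logger use independent seeds that we include in the prior. Once the seeds are fixed, $w_i$ is a function of the history and $1/W_i$ is the true propensity. Every realization is therefore an environment in the sense of Section 2.

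**Hiding the labels.** Divide $[0,1)$ into $n^3$ equal intervals. Permute them uniformly at random, and rotate each one by an independent uniform shift. Transport the whole environment by this measure-preserving bijection of the second context coordinate. This changes none of $\tau$, $v_*^2$ and $\mathsf{App}(\mathcal F_d)$, and it completes the prior.

### C.2 Proof of Theorem 4.1

Clip the estimator to $[-H/\sqrt n,H/\sqrt n]$, which cannot increase its error. The loss $n(\hat\tau-\tau)^2$ is then at most $4H^2$. A change of size $\delta$ in the joint law of $\tau$ and the data, in total variation, changes the risk by at most $4H^2\delta$.

**Step 1: the second context coordinate is uninformative.** Before the random bijection is applied, the second coordinates lie in distinct intervals except with probability at most $1/(2n)$. On this event, whatever the original log, their images are independent uniform variables conditioned to lie in distinct intervals.

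We may therefore replace the images by fresh independent uniform variables, at a total variation cost of at most $1/n$. The estimator becomes a randomized function of the $T$ multisets of pairs $(c,o)$.

**Step 2: the real logger imitates the fictitious experiment.** Condition on $\tau$, $\alpha$, the passive modes and the pilot lengths. The pairs $(c,o)$ from different periods are then independent in both experiments.

Within a period, factor the joint law into three parts: the pilot, the active modes given the pilot, and the remaining records given both. The last two factors are the same in the two experiments, by construction.

The first factor is a product of the pilot laws (C.3) in the real experiment. In the fictitious experiment it is a mixture, over independent modes, of products of the laws (C.4). Since $\mathbb Er_\omega=\bar q$, Lemma A.2 bounds the distance between them by $\delta_d$. Passing to the fictitious experiment thus costs at most $T\delta_d$.

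**Step 3: shuffling hides the pilot and the active cells.** In the fictitious experiment, condition on $\tau$, $\alpha$ and all the modes. Because $N_t$ is binomial, the multiset of period $t$ has the law of an i.i.d. sample in which each record is a pilot record with probability $\eta$. This is the only step that uses the loss of order. By (C.3) and (C.4), the resulting law in cell $c$ is

$$
r_{\omega_{ct}}(1+s\psi)+\Big(\frac{\alpha_c}\eta-1\Big)s\psi\,(r_{\omega_{ct}}-\bar q). \tag{C.5}
$$

The variables $\alpha_c/\eta-1$ are independent, centered, bounded by $1/\eta$, and independent of $\tau$ and the modes. Also $r_\omega\ge\eta\bar q$, so $|r_\omega-\bar q|\le r_\omega/\eta$. The second term of (C.5) therefore has size at most $\kappa/\sqrt n$ relative to the first. By Lemma A.2 with $\zeta=\alpha$, deleting it costs at most $\delta_d$.

**Step 4: the remaining experiment.** Reveal the modes, whose law does not depend on $\tau$. The records are now independent, with a uniform cell and conditional law $r_{\omega_{ct}}(1+\tau\psi/V)$. The Fisher information of the modes and records together is

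$$
\frac n{V^2}\,\mathbb E\sum_o\frac{r_\omega(o)\psi^2(o)}{1+s\psi(o)}
=\frac n{V^2}\sum_o\frac{\bar q(o)\psi^2(o)}{1+s\psi(o)}
\le\frac n{V(1-BH/\sqrt n)} .
$$

Combining (C.1) with Steps 1–3 gives

$$
\overline{\mathbb E}[n\cdot\mathsf{MSE}]\ge\Big\{\frac1{V(1-BH/\sqrt n)}+\frac{\pi^2}{H^2}\Big\}^{-1}-4H^2\Big\{(T+1)\delta_d+\frac1n\Big\}. \tag{C.6}
$$

**Step 5: the benchmark in the real environments.** Call a round *regular* if its cell is passive, its context is ordinary and it comes after the pilot. Averaged over the rounds of any period, this has probability $(1-\eta)^3\ge1-3\eta$. Conditioning on regularity does not change the law of the cell's modes, and it gives $W_i$ mean $V$.

Outcomes under action 1 are signs, so

$$
v_*^2\le\frac1n\sum_i\mathbb E\big[W_i-(W_i-1)\mu^2(X_i)\big],
$$

and each integrand lies in $[0,B]$. Irregular rounds contribute at most $3\eta B$.

A passive cell has exactly one nonzero mode with probability $p_1$. In such a cell, an ordinary context has $\mu^2=M^2$, and its weight after the pilot, averaged over the periods, is $L_T$. Dropping the nonnegative term $(W_i-1)\mu^2$ in all other cells yields

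$$
\overline{\mathbb E}\,v_*^2\le V-p_1\mathbb E[(L_T-1)M^2]+3\eta B.
$$

The same accounting bounds the rescaled risk of IPW by $n^{-1}\sum_i\overline{\mathbb E}W_i\le V+3\eta B$.

Next let $f^*\in[-1,1]$ minimize $\mathbb E[L_T(f-M)^2]$. Use the member of $\mathcal F_d$ that equals $\theta_cf^*$ on plain cells and $0$ elsewhere. It is determined before any data are drawn. Regular rounds contribute as follows:

- cells with no nonzero mode contribute $0$;
- cells with one nonzero mode contribute at most $p_1\mathbb E[L_T(f^*-M)^2]$;
- the other passive cells contribute at most $Bp_2$.

Irregular rounds contribute at most $3\eta\cdot4B$.

Choose $\eta\le\varepsilon/(12B)$. This proves (4.2), (4.3) and the bound for IPW. In (C.6), choose $H$ large, then $d$ large, and finally $n_0$ large. Since $\kappa$ depends on neither $d$ nor $n$, this proves (4.1). ∎

### C.3 Proofs of the corollaries

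*Proof of Corollary 4.1.* We first show that $C_\infty(B)\ge1-1/B$, by the argument of [15]. Take uniform contexts in $[0,1)$, the class $\mathcal F=\{0\}$, and $W_i\equiv B$. Let the outcome under action 1 be $1$ on a set of measure $(1+\tau)/2$ and $-1$ elsewhere, and let it be $0$ under action 0. Then $v_*^2\le1$ and $\mathsf{App}=B$.

Draw $\tau$ as in (C.1), and hide the set as in Step 1 above. The reduced records are i.i.d., each with Fisher information $1/\{B(1-\tau^2)\}$. Let $n\to\infty$ and then $H\to\infty$ in (C.1). Any constant in (2.1) must satisfy $B\le1+CB$. Hence $C_T(B)\ge C_\infty(B)\ge1-1/B$.

If $B\ge2$ and $D\le2$, this already gives $C_T(B)\ge D/4$. For $D>2$, apply Theorem 4.1 with $b=1$ and

$$
(L,M)=\begin{cases}(B,\ 1)&\text{with probability }\dfrac{D-2}{2D-2},\\[2mm]\Big(1,\ -\dfrac{D-2}D\Big)&\text{with probability }\dfrac D{2D-2}.\end{cases}
$$

Then $\mathbb EM=0$, and $L_T$ equals $D$ and $1$ in the two cases. With $f=(D-2)/D$, direct calculation gives

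$$
\mathbb E[(L_T-1)M^2]=\frac{D-2}2,\qquad\mathbb E[L_T(f-M)^2]=\frac{2(D-2)}D .
$$

Suppose that (2.1) holds with constant $C$ for every $\mathcal F_d$. Average it over the prior, and let $n\to\infty$ and then $\varepsilon\to0$. This gives

$$
p_1\frac{D-2}2\le C\Big\{p_1\frac{2(D-2)}D+Bp_2\Big\}.
$$

As $\lambda\to0$ we have $p_2/p_1\to0$, so $C\ge D/4$. The upper bounds follow from Theorem 3.1 and $C_T\le C_1$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $T=\lambda=1$ and $(b,B)=(2,10K)$. Let $(L,M)$ be uniform on the two points $(10K,1)$ and $(2,-1)$. Then

$$
V=5K+1,\qquad\mathbb E[(L-1)M^2]=V-1,\qquad\min_f\mathbb E[L(f-M)^2]=\frac{40K}{10K+2}<4 .
$$

For small $\varepsilon$, every order-blind estimator has $\overline{\mathbb E}[n\cdot\mathsf{MSE}]\ge5K$. Meanwhile, $\overline{\mathbb E}[v_*^2+\mathsf{App}(\mathcal F_d)]$ is bounded by a constant smaller than $5$.

Now let the target play action 1 with probability $\gamma=1/(5K)$. Its importance weights are $\gamma W_i\le2$ and $(1-\gamma)/(1-1/W_i)\le2$. Use the linear class of [9] with features $\phi((c,z),a)=a\,e_c$ and radius $\sqrt d$, where $e_c$ is the $c$-th coordinate vector. This class contains $\mathcal F_d$ at action 1, and it vanishes at action 0, as do the outcomes. The estimand is therefore multiplied by $\gamma$. The lower bound, the oracle variance and the approximation bound are all multiplied by $\gamma^2$.

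By [9, Theorem 3.4], the regret of online gradient descent is $O(d\sqrt n)$. So (1.1) gives $\overline{\mathbb E}[n\cdot\mathsf{MSE}(\hat\tau^{\mathrm{LM}})]<5\gamma^2$ for large $n$. Thus $\mathsf{MSE}(\hat\tau)-K\cdot\mathsf{MSE}(\hat\tau^{\mathrm{LM}})$ has positive prior mean, and it is positive in some environment.

In the same environments the average treatment effect equals $\tau$, and both propensities are at least $1/(10K)$. The same argument applies with $\gamma$ replaced by $1$. ∎
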